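# Recovering Maximum Likelihood from Simulation Noise: The Midpoint of an Eligibility Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** An eligibility set is computed by simulating a model at many candidate parameters and keeping those that pass a Kolmogorov–Smirnov (KS) comparison with real data. We ask where the extremes of the computed set lie. For models that may be over-parametrized, we expand the largest and smallest eligible values of a performance measure up to an error $o_P(N^{-1/2})$, where $N$ is the data size. Their leading behavior is governed by Fisher information. For scalar outputs their midpoint is asymptotically as efficient as maximum likelihood, at every significance level. With several features, each tested separately, the midpoint is efficient among estimators with additive influence functions. We give a sharp condition on the simulation budget for this effect, and show that removing the simulation noise can destroy it.

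## 1. Introduction

Bai et al. (2021) calibrate non-identifiable simulation models with a set of parameters. Given $N$ real outputs, they generate $m$ candidates and simulate $n$ outputs at each. A candidate is *eligible* if the KS distance between its sample and the data is at most $q/\sqrt N$. Multivariate outputs are handled by the supremum of the KS statistics of individual features (SKS). They propose to bound a performance measure $\psi$ by maximizing and minimizing it over the eligibility set.

Their guarantees treat simulation noise as an error to be controlled. Over many candidates, however, it also has a systematic effect. Some distant candidates pass by luck, and these determine the maximum $Z^*$ and the minimum $Z_*$ of $\psi$ over the computed set. What do these lucky candidates say about the data?

We show that they reveal an efficient estimator. If $M$ candidates are eligible, then

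$$
Z^*,\,Z_*=\hat\psi_N\pm\left(\sigma\sqrt{\frac{2\log M}{n}}+\frac{v_N}{\sqrt N}\right)+o_P(N^{-1/2}). \tag{1}
$$

For scalar outputs, $\hat\psi_N$ is the linear expansion of the maximum likelihood estimator and $\sigma^2$ is the Cramér–Rao bound. The number $v_N$ is deterministic. It converges to $q$ times the total variation of the efficient influence function, which may be infinite. Since it is the same on both sides, it cancels from the midpoint. Thus $Z^*$, $Z_*$ and $M$ yield an efficient estimate and its standard error, without estimating a density, a derivative or a covariance.

The intuition is geometric. The chance that a distant candidate passes depends on its distance from the KS ball around the data. This distance is measured in the geometry of the simulation noise, which is the Fisher geometry. Far from the ball, its shape contributes only an offset, and symmetry makes the offset equal in opposite directions.

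The main difficulty is that the ball is infinite-dimensional and unbounded in this geometry, and its random center is infinitely far from every candidate. We handle this by showing that a smoothed distance to the ball nearly attains equality in the Gaussian Poincaré inequality. This forces its fluctuation to be linear in the data.

### 1.1. Comparisons with Earlier Work

First, Corollaries 1–4 of Bai et al. (2021) bound the KS distance between eligible candidates and the truth. The bound is any fixed $\varepsilon$ when $\log m=o(N)$, and $\sqrt{\log m/m}$ when $m=o(N)$. These results need no smoothness. Under smoothness, we find the exact asymptotic radius, shape and center.

Second, computing an eligibility set is a form of rejection approximate Bayesian computation (ABC). The closest result is Theorem 1 of Li and Fearnhead (2018); see also Frazier et al. (2018). For finitely many summaries, it shows that the ABC mean matches the summary-based maximum likelihood estimator in three cases: the tolerance is $o(N^{-1/2})$, there is one summary per parameter, or the kernel is matched to the covariance of the summaries. Otherwise efficiency is lost in general. None of these conditions is available here.

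Frazier (2020) obtains full efficiency from a Hellinger discrepancy with tolerance $o(N^{-1/2})$. Legramanti et al. (2025) and Nguyen (2026) give contraction rates in infinite-dimensional settings. Efficient simulation-based estimators can also be built by fitting auxiliary densities or discriminators (Nickl and Pötscher 2010, Kaji et al. 2023). Minimum KS distance estimators, in contrast, are generally inefficient (see Pollard 1980 for their limit theory). To our knowledge, it is new that the unmodified KS rule, at its usual threshold, yields efficiency through its extreme accepted values.

Third, the leading term of the width has antecedents. Gaussian samples scaled by $\sqrt{2\log m}$ cluster to the Cameron–Martin ball (Goodman 1988, Davydov 2011), and Sanov's theorem links acceptance probabilities to likelihoods (Miller and Dunson 2019). Gaussian measures of shifted and randomly centered balls are studied by Kuelbs et al. (1994) and Dereich and Lifshits (2005). First-order asymptotics do not locate the center in (1), which fluctuates on a smaller scale than the width.

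Our results have two limitations. The features are fixed in advance, and the output law must be regular in some finite-dimensional reduced parameter. Also, the quantity that drives the limit is $\sqrt{\log M}$, so convergence may be slow. We make no finite-sample claim.

## 2. Calibration Setting

### 2.1. Computed Eligibility Sets

The data $X_1,\dots,X_N\in\mathbb R^K$ are i.i.d. from $P=P^{\theta_0}$, with empirical law $P_N$. Let $\mathcal F$ be a countable Vapnik–Chervonenkis (VC) class of indicators of Borel sets, and write $\|Q\|=\sup_{f\in\mathcal F}|Qf|$ for a signed measure $Q$. The indicators $1\{x_k\le t\}$, with $k\le K$ and $t$ rational, give SKS. For $K=1$ they give the KS distance.

The candidates $\theta_1,\dots,\theta_m$ are i.i.d. from a fixed design. Each receives its own sample of size $n$, with empirical law $P_n^{\theta_i}$. These draws are independent across candidates and independent of the data. Set

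$$
\hat{\mathcal E}=\{\theta_i:\|P_n^{\theta_i}-P_N\|\le q/\sqrt N\}.
$$

Let $M$ be the number of eligible candidates. When $M\ge1$, let $Z^*$ and $Z_*$ be the largest and smallest values of the target among them, and let $\bar Z=(Z^*+Z_*)/2$.

**Assumption 1 (Model).** We have $P^\theta=Q_{\phi(\theta)}$ for a measurable map $\phi$ into $\mathbb R^p$ with $\phi(\theta_0)=0$, and the target is $\psi(\phi(\theta))$. The family $Q_\beta$ is differentiable in quadratic mean at the interior point $0$, with score $s$. There are $c,\gamma>0$ and $\dot\psi\neq0$ such that $\|Q_\beta-P\|\ge c\min(|\beta|,1)$ for all $\beta$ and, as $\beta\to0$,

$$
\sup_{f\in\mathcal F}|Q_\beta f-Pf-\beta^\top P(sf)|+|\psi(\beta)-\psi(0)-\dot\psi^\top\beta|=O(|\beta|^{1+\gamma}).
$$

**Assumption 2 (Design).** The law $\nu$ of $\phi(\theta_1)$ is doubling near $0$. That is, for some $D$, Euclidean balls satisfy $0<\nu(B(\beta,2t))\le D\,\nu(B(\beta,t))$ whenever $|\beta|$ and $t>0$ are small enough.

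**Assumption 3 (Budget).** As $N\to\infty$, we have $m\to\infty$, $m\le N^A$ for some $A$, $\rho:=n/N\ge\rho_0>0$, and $q=q_N\to q_\infty\in(0,\infty)$.

The map $\phi$ may be many-to-one and singular, and the user need not know $\phi$ or $p$. The effective number of candidates is $e^L$, where

$$
L=\log\big(m\,\nu(B(0,N^{-1/2}))\big).
$$

If $\nu$ has a density bounded away from zero and infinity near $0$, then Assumption 2 holds and $L=\log(mN^{-p/2})+O(1)$, whatever the dimension of $\theta$.

### 2.2. Information Carried by the Features

Let $H$ be the closed linear span of $\{f-Pf:f\in\mathcal F\}$ in $L^2(P)$, with norm $|\cdot|$ and inner product $\langle\cdot,\cdot\rangle$. We identify $u\in H$ with the function $f\mapsto P(uf)$ on $\mathcal F$, so that $\|u\|=\sup_f|P(uf)|\le|u|$.

Let $\bar s$ be the coordinatewise projection of $s$ onto $H$. Assumption 1 gives $\|h^\top\bar s\|\ge c|h|$, so $I=P(\bar s\bar s^\top)$ is invertible. Define

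$$
\tilde\psi=\dot\psi^\top I^{-1}\bar s,\qquad \sigma^2=\dot\psi^\top I^{-1}\dot\psi,\qquad \hat\psi_N=\psi(0)+P_N\tilde\psi .
$$

For the scalar KS distance, $H$ contains every centered function in $L^2(P)$. Then $I$ is the Fisher information and $\tilde\psi$ is the efficient influence function.

For SKS, $H$ is the closure of the centered additive functions $\sum_kg_k(x_k)$. The influence function $g$ of any regular, asymptotically linear estimator satisfies $P(gs)=\dot\psi$. If also $g\in H$, then $g-\tilde\psi$ is orthogonal to $\tilde\psi$. Hence $\sigma^2$ is the smallest variance in this class.

Finally, for $g\in H$ put

$$
V(g)=\sup\{\langle g,u\rangle:u\in H,\ \|u\|\le1\}\in[0,\infty].
$$

For the scalar KS distance and a continuous distribution function $F$, this is the essential total variation of $g\circ F^{-1}$ on $(0,1)$. It is infinite already for a normal mean.

## 3. Efficient Estimation via Eligibility Sets

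### 3.1. Locating the Extremes

**Theorem 1.** *Suppose that Assumptions 1–3 hold and $L/\rho\to\infty$. Then $\mathbb P(M\ge1)\to1$ and $\log M/L\to1$ in probability. Moreover, (1) holds for a deterministic sequence $v_N$ satisfying*

$$
v_N\to q_\infty V(\tilde\psi)\in(0,\infty],\qquad v_N=o\big(\sqrt{L/\rho}\big).
$$

When $n=N$, the hypothesis asks only that the expected number of candidates with $|\phi(\theta)|\le N^{-1/2}$ diverge, however slowly. The interval $[Z_*,Z^*]$ then has coverage tending to one, whatever the nominal level. Shrinking it about its midpoint removes this conservativeness.

**Corollary 1.** *Under the conditions of Theorem 1, $\sqrt N(\bar Z-\hat\psi_N)\to0$ in probability, and*

$$
\hat\sigma:=\frac{Z^*-Z_*}{2}\sqrt{\frac{n}{2\log M}}\to\sigma\quad\text{in probability.}
$$

*Hence $\bar Z$ is a regular estimator with limit law $N(0,\sigma^2)$, and the coverage of $\bar Z\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt N$ tends to $1-\alpha$.*

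Theorem 1 also determines the shape of the set.

**Corollary 2.** *Under the conditions of Theorem 1, the set $\sqrt{n/(2\log M)}\;\mathrm{conv}\,\phi(\hat{\mathcal E})$ converges in probability, in Hausdorff distance, to $\{h:h^\top Ih\le1\}$. Consequently,*

$$
\max_{\theta\in\hat{\mathcal E}}\|P^\theta-P\|=(c_*+o_P(1))\sqrt{\frac{2\log M}{n}},\qquad c_*=\max_{h^\top Ih\le1}\|h^\top\bar s\|.
$$

Bai et al. find no general rule for whether more features reduce conservativeness. For SKS in the present regime there is one. Adding a feature enlarges $H$ and can only shrink the limiting ellipsoid. The Bonferroni correction changes $q$, which enters only at lower order.

### 3.2. Necessity of Simulation Noise

**Theorem 2.** *Suppose that Assumptions 1–3 hold and $L/\rho$ is bounded above.*

*(a) If $\dim H>p$, then $\liminf\mathbb P(M=0)>0$.*

*(b) If $L\to\infty$ and $V(\tilde\psi)=\infty$, then for every $y>0$,*

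$$
\liminf\mathbb P\big(M\ge1,\ \sqrt N|\bar Z-\hat\psi_N|>y\big)>0.
$$

*When $V(\tilde\psi)=\infty$, the conclusion of (b) also holds for the noiseless set $\{\theta:\|P^\theta-P_N\|\le q/\sqrt N\}$.*

For SKS, the condition $\dim H>p$ holds as soon as one feature is continuously distributed. Applying part (a) along subsequences then gives a simple summary: *if the procedure returns a nonempty set with probability tending to one, its midpoint attains the variance $\sigma^2$.* Part (b) shows that this property comes from the noise. It is lost if $n/N$ grows as fast as $L$, or if the output laws are computed exactly.

## 4. Elementary Examples

### 4.1. A Queueing Example

Bai et al. calibrate the rates $(\lambda,\mu)$ of an M/M/1 queue from the average sojourn time $X$ of the first $J=100$ customers, and find the problem nearly non-identifiable. Let the queue start empty. Draw candidates uniformly from a compact rectangle in $(0,\infty)^2$ with the truth in its interior. We verify Assumption 1 for every $J\ge2$.

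The output is a fixed function of the exponential service times $S_i$ and interarrival times $A_i$. Their joint law is twice continuously differentiable in total variation and differentiable in quadratic mean. Both properties pass to $X$ (for the latter, see Le Cam and Yang 1988). By compactness, it remains to show that the rates are identified and that the two partial derivatives of $F(x)=\mathbb P(JX\le x)$ are linearly independent.

The event $\{JX\le x\}$ lies between $\{\sum S_i\le x,\ \min A_i>x\}$ and $\{\sum S_i\le x\}$. The input scores are $\sum(1/\mu-S_i)$ and $\sum(1/\lambda-A_i)$, and the latter is centered and independent of the $S_i$. Therefore, as $x\downarrow0$,

$$
F(x)\sim(\mu x)^J/J!,\qquad \partial_\mu F(x)/F(x)\to J/\mu,\qquad \partial_\lambda F(x)/F(x)\to0.
$$

Also $\partial_\lambda\mathbb EX=-\sum_i\mathrm{Cov}(X,A_i)>0$, because $X$ is nonincreasing in each $A_i$ and its conditional mean given the first is nonconstant. These facts give both identifiability and linear independence.

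Here $L=\log(m/N)+O(1)$. So with $n=N$ and any polynomial $m$ such that $m/N\to\infty$, the midranges of the eligible arrival and service rates are asymptotically efficient.

### 4.2. A Singular Example with an Uninformative Feature

Let the output be bivariate normal with mean $(\beta,0)$, unit variances and fixed correlation $r\in(-1,1)$. Let $\beta=\theta^{(1)}\theta^{(2)}$, with candidates uniform on $[-1,1]^2$ and true value $\beta=0$. The identified set is a pair of crossing segments. The design has $\nu(B(\beta,t))\asymp t\log(1/(|\beta|+t))$ near $0$, so it is doubling.

The score $(x_1-rx_2)/(1-r^2)$ is additive. For $\psi(\beta)=\beta$, the SKS midpoint therefore satisfies

$$
\bar Z=\frac1N\sum_{j=1}^N(X_{j,1}-rX_{j,2})+o_P(N^{-1/2}).
$$

The law of the second feature does not depend on $\theta$, and SKS never computes a correlation. Nevertheless, the midpoint uses that feature as an optimally weighted control variate.

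The noiseless set does not have this property. Indeed, the test functions $u=1\{x_1>y\}/P(x_1>y)-1$ with $y\to\infty$ show that $V(\tilde\psi)=\infty$, so Theorem 2 applies.

# Supplementary Materials

## EC.1. Preliminaries

We write "w.h.p." for "with probability tending to one". A linear change of $\beta$ preserves the assumptions and changes $L$ by $O(1)$, so we take $I$ to be the identity. We identify $h\in\mathbb R^p$ isometrically with $h^\top\bar s\in H$ and call this subspace $T$. Then $e=\tilde\psi/\sigma$ is a unit vector in $T$, and

$$
\dot\psi^\top h=\sigma\langle h,e\rangle,\qquad c|h|\le\|h\|\le|h|\qquad(h\in T).
$$

Let $G$ be the $P$-Brownian bridge on $\mathcal F$, a tight Gaussian element of $\ell^\infty(\mathcal F)$. We use the following standard facts (Bogachev 1998). Its law is log-concave, its Cameron–Martin space is $H$, and its support is the $\|\cdot\|$-closure $E$ of $H$. It extends to an isonormal process $G(u)$, $u\in H$. For any orthonormal basis, $G=\sum_jG(u_j)u_j$ almost surely in norm.

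If $V(u)<\infty$, then $\langle u,\cdot\rangle$ extends to a linear functional $x\mapsto x(u)$ on $E$ of norm $V(u)$. By the series, its value at $G$ is $G(u)$. Finite linear combinations of the functions $f-Pf$ have finite $V$; we call them *simple*.

We also use two results on VC classes. A subscript $k$ denotes the empirical law of $k$ independent draws.

**(F1)** There is $C_0$ such that $\mathbb P(\sqrt k\|Q_k-Q\|\ge t)\le C_0e^{-t^2}$ for all laws $Q$, all $k$ and all $t\ge0$ (van der Vaart and Wellner 1996, Theorem 2.14.9).

**(F2)** There is $\tau>0$ such that, for every $b>1$ and all large $k$, some coupling satisfies $\mathbb P(\|\sqrt k(P_k-P)-G\|>k^{-\tau})\le k^{-b}$ (Berthet and Mason 2006, Proposition 1).

## EC.2. Gaussian Estimates

For $x\in E$, define $\Gamma(x)=\Gamma_q(x)\ge0$ by

$$
\mathbb P(\|x+\rho^{-1/2}G\|\le q)=\exp\{-\rho\,\Gamma(x)^2/2\}.
$$

This is a deterministic function, which depends on $N$ through $\rho$ and $q$. It is finite because $G$ has support $E$.

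**Lemma 1.**

*(a) The function $\Gamma_q(x)^2$ is even and continuous in $x$, nonincreasing in $q$, and jointly convex in $(x,q)$.*

*(b) For $u\in H$, $|\Gamma(x+u)-\Gamma(x)|\le|u|$.*

*(c) If $u\in H$, $a>0$ and $\|x-u\|\le q-a$, then $\Gamma(x)^2\le|u|^2+b(a)$, where $b(a)<\infty$ does not depend on $N$.*

*(d) If $|u|=1$ and $V(u)<\infty$, then $\Gamma(x)\ge x(u)-qV(u)$. In particular, $\Gamma(x)\ge\|x\|-q$.*

*Proof of Lemma 1.* Let $A_x$ be the event in the definition of $\Gamma(x)$. Define $d\in H$ by $\langle d,u\rangle=-\rho^{-1/2}\mathbb E[G(u)\mid A_x]$. The Cameron–Martin formula and Jensen's inequality give

$$
\begin{aligned}
\Gamma(x+u)^2&=\Gamma(x)^2+|u|^2-\frac2\rho\log\mathbb E\big[e^{\sqrt\rho\,G(u)}\mid A_x\big]\\
&\le\Gamma(x)^2+2\langle d,u\rangle+|u|^2.
\end{aligned}\tag{2}
$$

Taking $u=-d$ shows that $|d|\le\Gamma(x)$. The right side is then at most $(\Gamma(x)+|u|)^2$, which proves (b).

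At $x=0$, symmetry gives $d=0$. In the setting of (c), therefore,

$$
\Gamma_q(x)^2\le\Gamma_a(u)^2\le|u|^2+\Gamma_a(0)^2\le|u|^2-\frac2{\rho_0}\log\mathbb P(\|G\|\le a\sqrt{\rho_0}).
$$

In (a), evenness and monotonicity are immediate, and convexity follows from log-concavity. Continuity follows from convexity and the local bound in (c).

For (d), the event $A_x$ implies $\rho^{-1/2}G(u)\le qV(u)-x(u)$, and we apply the normal tail bound. The last claim follows by taking $u=\pm(f-Pf)/|f-Pf|$, for which $V(u)\le1/|f-Pf|$, and using $|f-Pf|\le1$. ∎

By (c), $\Gamma(x)$ is bounded in $N$ for each fixed $x$. Hence $\Gamma(G)=O_P(1)$, and the same holds with $q/2$ in place of $q$.

Let $T_0=\{w\in T:\langle w,e\rangle=0\}$ and define

$$
W(x)=\min_{w\in T_0}\Gamma(x+w).
$$

The minimum is attained by (a) and (d). The function $W$ is even and 1-Lipschitz along $H$. Its square is convex and locally bounded, so $W$ is continuous.

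**Lemma 2.** *Let $R=R_N\to\infty$. There are deterministic $t_N$ with $t_N/R\to1$ and $t_N-R\to q_\infty V(e)$ such that, for any random $a_N=O_P(1)$,*

$$
W\big(\pm(t_N+a_N)e-G\big)=R+a_N\mp G(e)+o_P(1). \tag{3}
$$

*Moreover, w.h.p. both functions $y\mapsto W(\pm ye-G)$ are increasing on $[t_N/2,\infty)$.*

*Proof of Lemma 2.* In the first three steps, $t=t(N)$ is any deterministic sequence tending to infinity.

*Step 1: growth.* Fix $x\in E$. By Lemma 1(b), $W(te+x)\le t+O(1)$. A dense subspace meets a closed subspace of finite codimension in a dense subset of the latter. So for each $\varepsilon>0$ there is a simple unit vector $u\perp T_0$ with $\langle u,e\rangle\ge1-\varepsilon$. Lemma 1(d) gives

$$
W(te+x)\ge(1-\varepsilon)t+x(u)-qV(u).
$$

Thus $W(te+x)/t\to1$.

*Step 2: slope.* Put $w(y)=W(ye+x)$ and let $w'$ be its right derivative. Convexity of $w^2$ and Step 1 give, for each $\varepsilon\in(0,1)$,

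$$
2w(t)w'(t)\ge\frac{w(t)^2-w((1-\varepsilon)t)^2}{\varepsilon t}=(2-\varepsilon+o(1))\,t.
$$

Since $w'\le1$, we obtain $w'(t)\to1$. This holds for every sequence tending to infinity, so

$$
\sup_{y\ge t/2}|w'(y)-1|\to0\qquad\text{for each }x\in E. \tag{4}
$$

*Step 3: linearity.* Let $U=W(te+G)$. Replacing $G$ by a partial sum of its series gives a 1-Lipschitz function of independent standard normals. Its variance is at most one by the Gaussian Poincaré inequality. Fatou's lemma, applied to the squared difference of two independent copies, then gives $\mathrm{Var}\,U\le1$.

The variable $G(e)$ is independent of $G-G(e)e$. Gaussian integration by parts in $G(e)$, followed by (4) and bounded convergence, gives

$$
\mathrm{Cov}(U,G(e))=\mathbb E\Big[\tfrac{d}{dy}W(ye+G)\big|_{y=t}\Big]\to1.
$$

Consequently,

$$
\mathrm{Var}(U-G(e))\le2-2\,\mathrm{Cov}(U,G(e))\to0. \tag{5}
$$

*Step 4: centering.* Step 1 and $\mathrm{Var}\,U\le1$ imply $\mathbb EU/t\to1$. By continuity in $t$, for large $N$ there is $t_N\in[R/2,2R]$ with $\mathbb EW(t_Ne+G)=R$. It follows that $t_N/R\to1$. By (4) and (5), uniformly for bounded $a$,

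$$
W((t_N+a)e+G)=R+a+G(e)+o_P(1). \tag{6}
$$

Evenness of $W$ and symmetry of $G$ turn (6) into (3). The monotonicity follows from (4).

*Step 5: the offset.* If $V(e)<\infty$, Lemma 1(d) gives $W(t_Ne+G)\ge t_N+G(e)-qV(e)$. Taking expectations yields $t_N-R\le qV(e)$.

Conversely, fix $g\in H$ with $\|g\|<q_\infty$, and let $a=(q_\infty-\|g\|)/3$. Take an orthonormal basis beginning with $e$, and a partial sum $G_J$ such that $\mathbb P(\|G-G_J\|\le a)\ge1/2$. On this event and for large $N$, Lemma 1(c) gives

$$
W(t_Ne+G)\le\big(|t_Ne+G_J-g|^2+b(a)\big)^{1/2}=t_N+G(e)-\langle e,g\rangle+o_P(1).
$$

Comparison with (6) shows that $\liminf(t_N-R)\ge\langle e,g\rangle$. The supremum over $g$ is $q_\infty V(e)$, whether finite or infinite. ∎

## EC.3. Acceptance Probabilities

Let $\mathbb G_N=\sqrt N(P_N-P)$. By (F2), for each $N$ we may construct $G$ together with the data, independently of the candidates and simulations, so that $\|\mathbb G_N-G\|\le N^{-\tau}$ w.h.p. Approximation in $L^2(P)$ by simple functions then gives

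$$
\mathbb G_Nu-G(u)=o_P(1)\qquad(u\in H). \tag{7}
$$

Call $h=\sqrt N\phi(\theta)$ the *position* of a candidate, and let $\nu_N$ be its law. Let $\pi(h)$ be the probability, given the data, that a candidate at $h$ is eligible. Given the data and $G$, the number of eligible positions in a set $S$ is binomial with mean

$$
\Lambda(S)=m\int_S\pi\,d\nu_N .
$$

Thus w.h.p. $S$ contains no eligible position if $\Lambda(S)\to0$ in probability, and contains one if $\Lambda(S)\to\infty$ in probability.

Iterating Assumption 2 gives constants $C,\kappa$ and $c_a>0$ such that, for large $N$,

$$
m\nu_N(B(0,t))\le Ct^\kappa e^L,\qquad m\nu_N(B(h,a))\ge c_a(1+|h|)^{-\kappa}e^L. \tag{8}
$$

Here $t\ge1$, $|h|\le\log N$, and $a\in(0,1]$ is fixed. For radii beyond the doubling range, the first bound uses only that $\nu$ is a probability measure.

**Lemma 3.** *We have*

$$
\pi(h)\le C_0\exp\big\{-\rho\,(\sqrt N\|Q_{h/\sqrt N}-P_N\|-q)_+^2\big\}. \tag{9}
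$$

*There is a constant $C'$ such that, whenever $1\le t\le\sqrt N$ and $ct\ge2(q+\|\mathbb G_N\|)$,*

$$
\Lambda(|h|>t)\le C'e^{L-\rho c^2t^2/8}+o(1), \tag{10}
$$

*where the last term is deterministic.*

*Proof of Lemma 3.* The triangle inequality and (F1) give (9). For $|h|>t$, Assumption 1 then gives $\pi(h)\le C_0\exp\{-\rho c^2\min(|h|^2,N)/4\}$. Positions with $|h|>\sqrt N$ contribute at most $C_0me^{-\rho_0c^2N/4}=o(1)$. By (8), the others contribute at most

$$
CC_0e^L\sum_{j\ge0}(t+j+1)^\kappa e^{-\rho c^2(t+j)^2/4}\le C'e^{L-\rho c^2t^2/8}.\qquad∎
$$

**Lemma 4.** *If $\rho=O(\log N)$, then w.h.p., simultaneously for all $|h|\le\log N$,*

$$
\tfrac12e^{-\rho\Gamma(h-G)^2/2}-\frac1{mN}\le\pi(h)\le2e^{-\rho\Gamma(h-G)^2/2}+\frac1{mN}.
$$

*Proof of Lemma 4.* With $\beta=h/\sqrt N$, write

$$
\sqrt N(P_n^\theta-P_N)=\rho^{-1/2}\sqrt n(P_n^\theta-Q_\beta)+\sqrt N(Q_\beta-P)-\mathbb G_N. \tag{11}
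$$

The middle term is $h+O(N^{-\gamma/2}\log^{1+\gamma}N)$ in norm, uniformly in $h$.

Let $\delta$ be the total variation distance between $Q_\beta$ and $P$. Differentiability in quadratic mean gives $\delta=O(|\beta|)$, so $\delta\le\bar\delta:=N^{-1/3}$ for large $N$. Write

$$
Q_\beta=(1-\delta)S+\delta S',\qquad P=(1-\delta)S+\delta S''
$$

with probability measures $S,S',S''$. Couple samples of size $n$ from $Q_\beta$ and $P$ so that they agree outside $k\sim\mathrm{Bin}(n,\delta)$ indices. Their centered empirical processes differ by

$$
n^{-1/2}\big[k(S'_k-S')-k(S''_k-S'')+(k-n\delta)(S'-S'')\big].
$$

By Bernstein's inequality, $|k-n\delta|\le\sqrt{n\bar\delta}\log N$, and hence $k\le2n\bar\delta$, except with probability $O(e^{-(\log N)^2/3})$. Apply (F1) given $k$. The displayed difference then has norm at most $4\sqrt{\bar\delta}\log N$, with an exceptional probability of the same order.

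Combine this coupling with (F2) for the sample from $P$, taking $b=A+2$. By (11), there is $\eta=N^{-\tau'}$ with $\tau'>0$ such that, on the event $\|\mathbb G_N-G\|\le N^{-\tau}$ and for all $|h|\le\log N$,

$$
e^{-\rho\Gamma_{q-\eta}(h-G)^2/2}-\frac1{mN}\le\pi(h)\le e^{-\rho\Gamma_{q+\eta}(h-G)^2/2}+\frac1{mN}.
$$

Convexity in the radius gives, at the point $h-G$,

$$
0\le\Gamma_{q-\eta}^2-\Gamma_{q+\eta}^2\le\frac{2\eta}{q/2-\eta}\,\Gamma_{q/2}^2 .
$$

By Lemma 1(b), $\Gamma_{q/2}(h-G)\le\log N+O_P(1)$ uniformly in $h$. Replacing $q\pm\eta$ by $q$ therefore changes the exponents by $O_P(\eta\log^3N)=o_P(1)$. ∎

## EC.4. Proofs of Theorems

*Proof of Theorem 1.* Put $R=\sqrt{2L/\rho}\to\infty$, so that $e^L=e^{\rho R^2/2}$. Since $L\le A\log N$, we have $\rho=o(\log N)$ and $R=O(\sqrt{\log N})$. In particular, Lemma 4 applies. By (10),

$$
\Lambda(|h|>4R/c)\le C'e^{-3L}+o(1)\quad\text{w.h.p.}
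$$

So w.h.p. every eligible position lies in $B(0,4R/c)$.

Take $t_N$ from Lemma 2, set $y_N=t_N+G(e)$, and fix $\varepsilon\in(0,1)$. By (3) and monotonicity, w.h.p. every $h$ with $\langle h,e\rangle\ge y_N+2\varepsilon$ satisfies

$$
\Gamma(h-G)\ge W(\langle h,e\rangle e-G)\ge R+\varepsilon.
$$

Lemma 4 and (8) then give

$$
\Lambda\big(|h|\le4R/c,\ \langle h,e\rangle\ge y_N+2\varepsilon\big)\le2C(4R/c)^\kappa e^{-\rho\varepsilon R}+1/N\to0.
$$

In the other direction, (3) provides w.h.p. a point $h_*\in T$ with

$$
\langle h_*,e\rangle=y_N-3\varepsilon,\qquad \Gamma(h_*-G)\le R-2\varepsilon.
$$

By Lemma 1(d), $c|h_*|\le R+q+\|G\|\le2R$ w.h.p. By Lemma 1(b), $\Gamma(h-G)\le R-\varepsilon$ throughout $B(h_*,\varepsilon)$. Hence

$$
\Lambda(B(h_*,\varepsilon))\ge\tfrac12c_\varepsilon(1+2R/c)^{-\kappa}e^{\rho\varepsilon R/2}-1/N\to\infty.
$$

The largest eligible value of $\langle h,e\rangle$ therefore lies in $[y_N-4\varepsilon,\,y_N+2\varepsilon]$ w.h.p. The same argument with the lower signs in (3) locates the smallest value, with the same $t_N$. These extremes are thus $G(e)\pm t_N+o_P(1)$.

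Assumption 1 gives $\sqrt N(\psi(h/\sqrt N)-\psi(0))=\sigma\langle h,e\rangle+o(1)$ uniformly for $|h|\le\log N$. Together with (7), this yields

$$
\sqrt N(Z^*-\hat\psi_N)=\sigma t_N+o_P(1),\qquad \sqrt N(Z_*-\hat\psi_N)=-\sigma t_N+o_P(1).
$$

Set $v_N=\sigma(t_N-R)$. It has the stated properties by Lemma 2.

It remains to express $R$ through $M$. Using (8) and (10) with $t=\max\{1,2(q+\|\mathbb G_N\|)/c\}$ gives $\Lambda(\mathbb R^p)=O_P(e^L)$. Lemma 4 gives w.h.p.

$$
\Lambda(B(0,1))\ge\tfrac12\exp\{L-\rho(1+\Gamma(G))^2/2\}-1/N .
$$

Thus $\log\Lambda(\mathbb R^p)=L+O_P(\rho)$, which tends to infinity. By Chebyshev's inequality, $M/\Lambda(\mathbb R^p)\to1$ in probability. It follows that $\log M=L+O_P(\rho)$ and $\sqrt{2\log M/\rho}=R+O_P(1/R)$. This proves (1). ∎

*Proof of Corollary 1.* Add and subtract the two expansions in (1). For $\hat\sigma$, use $v_N=o(\sqrt{L/\rho})$ and $\log M/L\to1$. The limit law and the coverage follow from the central limit theorem.

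The law of the candidates and simulations does not depend on the true parameter. So the joint laws under $\beta=h/\sqrt N$ are contiguous to those under $\beta=0$. Regularity follows from $P(\tilde\psi s)=\dot\psi$ and Le Cam's third lemma. ∎

*Proof of Corollary 2.* Apply Theorem 1 to $\psi(\beta)=u^\top\beta$. The support function of the rescaled hull converges in probability to $\sqrt{u^\top I^{-1}u}$ for each $u$. By convexity, this convergence is uniform on the unit sphere, which is Hausdorff convergence. The convex function $\beta\mapsto\|\beta^\top\bar s\|$ has the same maximum on $\phi(\hat{\mathcal E})$ as on its hull. The expansion in Assumption 1 completes the proof. ∎

*Proof of Theorem 2.* Choose $\ell>0$ with $L\le\ell\rho$ for all $N$.

(a) Since $H\ne T$, for some $a$ the open set

$$
O=\Big\{x\in\ell^\infty(\mathcal F):\ \inf_{h\in T}\|x-h\|>q_\infty+\sqrt\ell+1,\ \|x\|<a\Big\}
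$$

meets $E$. Hence $\liminf\mathbb P(\mathbb G_N\in O)>0$.

Work on this event. For a large constant $t$, (10) bounds $\Lambda(|h|>t)$ by a constant. For $|h|\le t$ and large $N$, Assumption 1 and (9) give $\pi(h)\le C_0e^{-\rho\ell}$. By (8), $\Lambda(\mathbb R^p)$ is then bounded by a constant. The conditional probability of $M=0$ is $(1-\Lambda(\mathbb R^p)/m)^m$, which stays bounded away from zero because $m\to\infty$.

(b) Here $\rho\to\infty$. Work on the event $\|\mathbb G_N\|<q_\infty/2$. By (11) and (F1), $\pi(h)\to1$ uniformly for $|h|\le\min(1,q_\infty/4)$. So (8) gives $\Lambda(\mathbb R^p)\to\infty$. For a large constant $t$, (10) gives $\Lambda(|h|>t)\le C'e^{-\rho}+o(1)$. With conditional probability tending to one, therefore,

$$
M\ge1\quad\text{and}\quad\sqrt N|\bar Z-\psi(0)|\le\sigma t+1.
$$

On the same event, the noiseless set contains $\theta_0$ and has all its positions in $B(0,t)$. Its midpoint obeys the same bound.

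By (7), it now suffices to show that $\mathbb P(\|G\|<q_\infty/2,\ G(\tilde\psi)>y)>0$ for every $y$. Choose $y_0$ with

$$
\mathbb P\big(\|G\|<q_\infty/4,\ G(\tilde\psi)>-y_0\big)>0.
$$

Since $V(\tilde\psi)=\infty$, there is $u\in H$ with $\|u\|\le q_\infty/4$ and $\langle u,\tilde\psi\rangle>y+y_0$. The required event has positive probability for $G+u$. By the Cameron–Martin theorem, it has positive probability for $G$. ∎
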